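\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\err}{\mathrm{err}}
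\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\cgap}{c_{\mathrm{gap}}}
\newcommand{\cut}[1]{\bigl\langle #1\bigr\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\iderr}{IdErr}
\DeclareMathOperator{\generr}{GenErr}

\title{The Price of Privacy for Language Identification\\ and Generation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Han, Jiang, and Gao found the error rates of language identification and generation under differential privacy (DP).
Identification keeps every subexponential rate.
Generation under pure DP is exponential when a witness bound is public, and can fail to be exponential otherwise.
On their hard collections, $(\eps,\delta)$-DP restores the exponential rate precisely when $\log(1/\delta)=o(n)$.
We derive all of these results from two elementary lemmas on Hamming distance.
The first makes any stable decision private and charges a small failure probability to $\delta$.
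The second is group privacy for a relabeled sample.
The proof needs no task-specific scores, no Gaussian mechanism, and no resampling inequality, and its finite-sample bounds are at least as strong as the original ones.
It also shows which finite collections allow an exponential pure-DP rate without a public bound: those with infinitely many strings common to all languages.

\smallskip\noindent\textbf{Keywords:} differential privacy, language identification, language generation, robustness, group privacy
\end{abstract}

\section{Introduction}\label{sec:intro}

A learner that reads personal text should reveal little about any one record.
Differential privacy~\citep{dmns06} makes this demand precise, and the accuracy that it takes away varies from problem to problem.
For language learning, \citet{lhjg26} recently worked out the loss.
This paper gives a simpler proof of their result.

The two tasks go back to \citet{gold67} and \citet{km24}.
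\citet{kmv25} studied them on random data, and \citet{hp26} allowed the data to come from an arbitrary distribution.
In this agnostic model, we fix a countable universe $\cU$ of strings and a collection $\cC=\{L_1,L_2,\dots\}$ of subsets of $\cU$, called languages.
The learner sees a sample $S\sim\cD^n$ and does not know $\cD$.
\begin{itemize}
\item \textbf{Identification} asks for a language of $\cC$ that covers as much of $\cD$ as possible.
\item \textbf{Generation} asks for a string of $\supp(\cD)$ that does not occur in $S$.
\end{itemize}
\citet{lhjg26} design a score for each task, analyze it under two mechanisms, and prove separate inequalities for their two kinds of lower bound.
Our question is:
\begin{center}
\emph{How much of this machinery do the rates need?}
\end{center}

\subsection{Main results}\label{sec:results}

The main result of \citet{lhjg26} is the list of private rates in Table~\ref{tab:summary}.
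It rests on three upper-bound theorems and three lower-bound theorems.
We prove all six, under the same hypotheses and with the same or better constants.
Our algorithms take the same inputs as theirs.
Beyond Hoeffding's inequality and the Chernoff bound, we assume no earlier result.

\begin{table}[t]
\centering
\caption{The rates of \citet{lhjg26} at fixed $\eps$, with $\beps=\min\{1,\eps\}$.
The entry $e^{-o(n)}$ says that each rate $e^{-r(n)}$ with $r(n)=o(n)$ is attained by some algorithm.
The approximate-DP upper bounds for generation assume $\log(1/\delta)=o(n)$.
The lower bounds concern the collections named in the statements.
The last two columns give statement numbers in their extended version and in this paper.}
\label{tab:summary}
\footnotesize
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lllll@{}}
\toprule
 & \textbf{Pure DP} & \textbf{Approximate DP} & \textbf{There} & \textbf{Here}\\
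\midrule
Identification, upper & $e^{-o(n)}$ & $e^{-o(n)}$ & 3.4, 3.5 & \ref{thm:id}, \ref{cor:id}\\
Generation, public bound, upper & $e^{-\Omega(\beps n)}$ & $e^{-\Omega(n)}$ & 4.4 & \ref{thm:public}, \ref{cor:gen}\\
Generation, no bound, upper & $e^{-o(n)}$ & $e^{-\Omega(n)}$ & 4.5, 4.6 & \ref{thm:nopublic}, \ref{cor:gen}\\
Generation, no bound, lower & not $e^{-\Omega(n)}$ & needs $\log(1/\delta)=o(n)$ & 4.7, 4.9 & \ref{thm:nec}, \ref{cor:threshold}\\
Both tasks, lower & $e^{-O(\beps n)}$ & $e^{-O(n)}$ & 5.2, 5.4 & \ref{thm:lb}\\
\bottomrule
\end{tabular}
\end{table}

The savings are in three places.
\begin{itemize}
\item \textbf{No task-specific scores (Sections~\ref{sec:id} and~\ref{sec:gen}).}
The signed-margin and capped-depth scores disappear, along with their sensitivity and margin lemmas.
For each upper bound, we only check that a plain non-private decision survives the corruption of some entries.
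\item \textbf{No second mechanism (Lemma~\ref{lem:select}).}
We obtain approximate DP by discarding the unlikely outputs of the pure mechanism.
One bound then covers all $\delta\ge0$, and its privacy term vanishes as soon as it falls below $\delta e^{-\eps}$.
\item \textbf{No resampling inequality (Lemma~\ref{lem:relabel}).}
The separation between pure and approximate DP originally used a hybrid argument over product measures, in a pure and an approximate version.
We obtain it from the same line of group privacy that gives the two-point bounds.
\end{itemize}
Some conclusions also improve.
Theorem~\ref{thm:nopublic} removes from the privacy exponent a loss that is quadratic in the witness index.
Proposition~\ref{prop:char} answers the first open problem of \citet{lhjg26} for finite collections.

\paragraph{Where the ingredients come from.}
From \citet{lhjg26} we keep the statements, the random output step of the generator, the hard instances (including the idea of exchanging a light tail), and the two-point inequality.
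With a public witness bound and $\delta=0$, our general mechanism reduces to their algorithm, and Theorem~\ref{thm:lb} is their argument in our notation.
Our non-private rules are variants of those of \citet{hp26}.
Distance scores and coupling arguments are known tools, credited below.
Our contribution is to show that these general tools, with one rounding step, give the whole result at no loss.

\paragraph{Why the threshold is $\log(1/\delta)=o(n)$.}
Without a public bound, a generator can tolerate any prescribed number $o(n)$ of corruptions.
Its privacy term can therefore be any $e^{-o(n)}$, and Lemma~\ref{lem:select} lets us pay this term either as error or as $\delta$.
Theorem~\ref{thm:nec} shows that one of the two payments is necessary: on the hard collections, the error plus $n\delta$ is never exponentially small.

\subsection{Related work}\label{sec:related}

\paragraph{Private language learning.}
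The closest work is \citet{lhjg26}, and we know of no other proof of its results.
\citet{mvyz26} treat both tasks in the limit under continual release.
\citet{wy26} characterize uniform generation under approximate DP.
These two papers concern different models from ours.

\paragraph{From robustness to privacy.}
\citet{dl09} and \citet{ts13} obtain approximate DP by testing whether an answer is stable.
\citet{js13} use Hamming distances as scores in the exponential mechanism of \citet{mt07}.
\citet{ad20} develop this idea into the inverse sensitivity mechanism, and \citet{auz23} and \citet{hkmn23} turn it into a general reduction from robust to private estimation.
The former paper also gives a truncated version for approximate DP.
Lemma~\ref{lem:select} is a finite form of this reduction, with rounding in place of a private test.
\citet{lhjg26} mention the principle as related to their scores, but they do not apply the general reduction.

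\paragraph{From privacy to robustness.}
Lower bounds by coupling and group privacy appear in \citet{kv18} and \citet{asz21}.
\citet{gh22} observe that a private algorithm with very small failure probability tolerates a constant fraction of corruptions.
Our proofs of Theorem~\ref{thm:nec} and Proposition~\ref{prop:char} use this observation.

\section{Setup and two lemmas}\label{sec:setup}

\paragraph{Notation.}
Let $[f]=\{1,\dots,f\}$ and $\beps=\min\{1,\eps\}$.
We write $\dH$ for the Hamming distance on $\cU^n$, and $B(S,\rho)=\{S':\dH(S,S')<\rho\}$ for the open ball.
Our algorithms choose among $L_1,\dots,L_f$ for a \emph{horizon} $f\in\N$; a finite collection is listed with repetitions.
Asymptotic constants may depend on the instance, and never on $n$, $\eps$, or $\delta$.
We use two tail bounds for a binomial variable $X$ with parameters $n,p$~\citep{blm13}.
By Hoeffding's inequality, each of $\Pr[X\ge n(p+s)]$ and $\Pr[X\le n(p-s)]$ is at most $e^{-2ns^2}$ for $s\ge0$.
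By the Chernoff bound, $\Pr[X\le np/2]\le e^{-np/8}$.

\paragraph{The two tasks.}
Let $\err_\cD(L)=\cD(\cU\setminus L)$, and let $\err_S(L)$ be the fraction of entries of $S$ outside $L$.
For $S\sim\cD^n$, an identifier and a generator have the respective errors
\[
\iderr(\cA,\cD,n)=\E\bigl[\err_\cD(\cA(S))\bigr]-\inf_{L\in\cC}\err_\cD(L),
\qquad
\generr(\cA,\cD,n)=\Pr\bigl[\cA(S)\notin\supp(\cD)\setminus S\bigr].
\]

\paragraph{Differential privacy.}
An algorithm is \emph{$(\eps,\delta)$-DP} if $\Pr[\cA(S)\in F]\le e^\eps\Pr[\cA(S')\in F]+\delta$ for every set $F$ whenever $\dH(S,S')=1$.
The case $\delta=0$ is \emph{pure} DP, or $\eps$-DP.
Averaging this inequality shows that randomized post-processing preserves it.
Unless stated otherwise, $0<\eps<\infty$ and $0\le\delta<1$.
Where we allow $\eps=\infty$, there is no constraint on the algorithm, and $e^{-\infty\cdot0}=1$.
We put
\[
\langle y\rangle=\begin{cases}y&\text{if }y>\delta e^{-\eps},\\ 0&\text{otherwise.}\end{cases}
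\]

The first lemma contains all the privacy analysis of the upper bounds.

\begin{lemma}[Stable decisions can be made private]\label{lem:select}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $H$ assign a list $H(S)\subseteq[f]$ to each sample.
There is an $(\eps,\delta)$-DP algorithm $M:\cU^n\to[f]$ with the following property, for all $S$ and all $\rho\in(0,n]$.
If one index belongs to $H(S')$ for all $S'\in B(S,\rho)$, then
\[
\Pr[M(S)\notin H(S)]\le\cut{fe^{-\eps\rho/2}}.
\]
\item For every rule $h:\cU^n\to[f]$ and every $\rho\in(0,n]$, there is an $(\eps,\delta)$-DP algorithm $M$ such that $\Pr[M(S)\notin h(B(S,\rho))]\le\cut{fe^{-\eps\rho/2}}$ for all $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $d_i(S)$ be the distance from $S$ to the set $\{S':i\notin H(S')\}$, or $n$ if this set is empty.
Draw $i\in[f]$ with probability $p_S(i)\propto e^{\eps d_i(S)/2}$.
If $p_S(i)>\gamma:=\delta e^{-\eps}/f$, output $i$.
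Otherwise, output the first index $j$ that maximizes $d_j(S)$.
Let $q_S$ be the law of the output.

\emph{Privacy.}
Let $\dH(S,S')=1$.
By the triangle inequality, each weight $e^{\eps d_i/2}$ changes by a factor of at most $e^{\eps/2}$ between $S$ and $S'$, and so does their sum.
Hence $p_S\le e^\eps p_{S'}$.
In passing from $p$ to $q$, each index gives away mass at most $\gamma$.
So a set $F\subseteq[f]$ gains at most $\gamma(f-|F|)$ and loses at most $\gamma|F|$, and
\[
q_S(F)\le p_S(F)+\gamma(f-|F|)\le e^\eps\bigl(q_{S'}(F)+\gamma|F|\bigr)+\gamma(f-|F|)\le e^\eps q_{S'}(F)+\delta .
\]

\emph{Accuracy.}
By hypothesis, $\max_jd_j(S)\ge\rho$.
An index $i\notin H(S)$ has $d_i(S)=0$.
So it is not a maximizer, and $q_S(i)\le p_S(i)\le e^{-\eps\rho/2}$.
If $fe^{-\eps\rho/2}\le\delta e^{-\eps}$, then $p_S(i)\le\gamma$ and $q_S(i)=0$.
Sum over $i\notin H(S)$.

(b) Apply (a) to $H(S)=h(B(S,\rho))$.
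The index $h(S)$ belongs to $H(S')$ for all $S'\in B(S,\rho)$.
\end{proof}

\begin{remark}[Comparison with Gaussian noise]\label{rem:gauss}
Let $\eps,\delta\in(0,1)$ and $\Lambda=\log(1.25/\delta)$.
In each upper bound of \citet{lhjg26}, the pure privacy term has the form $fe^{-x}$, and the Gaussian one is $2f\exp(-x^2/(4f\Lambda))$ with the same $x>0$.
Our term $\langle fe^{-x}\rangle$ is at most the first, and for $f\ge2$ it is also at most the second:
\begin{equation}\label{eq:gauss}
\cut{fe^{-x}}\le f\exp\bigl(-x^2/(4f\Lambda)\bigr).
\end{equation}
This is clear if $x\le4f\Lambda$.
Otherwise $fe^{-x}\le f\,0.8^{4f}\delta\le2\cdot0.8^8\,\delta<\delta/e$, so the left side is $0$.
For $f=1$, there is nothing to select and no privacy term is needed.
\end{remark}

The second lemma contains all the privacy analysis of the lower bounds.
For a map $\sigma:\cU\to\cU$, we obtain $\sigma S$ by applying $\sigma$ to each entry of $S$.
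If $S\sim\cD^n$, then $\sigma S$ is an i.i.d.\ sample from the image distribution $\sigma\cD$.

\begin{lemma}[Relabeling]\label{lem:relabel}
Let $\cA$ be $(\eps,\delta)$-DP with $\eps\in(0,\infty]$, let $S\sim\cD^n$, and let $\sigma$ fix every string of a set $K$ with $t=1-\cD(K)>0$.
For every set $F$ of outputs,
\begin{enumerate}[label=(\alph*)]
\item $\Pr[\cA(S)\in F]+n\delta\ \ge\ \bigl(1-t(1-e^{-\eps})\bigr)^n-\Pr[\cA(\sigma S)\notin F]$;
\item $\Pr[\cA(S)\in F]+n\delta\ \ge\ e^{-2\eps tn}\bigl(\Pr[\cA(\sigma S)\in F]-e^{-2t^2n}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(S)$ be the probability of an output in $F$ on the fixed input $S$.
Privacy gives $\varphi(S)\ge e^{-\eps}\varphi(S')-\delta$ when $\dH(S,S')=1$.
Let $X$ be the number of entries of $S$ outside $K$; it is binomial with parameters $n,t$.
At most $X$ changes turn $S$ into $\sigma S$, so
\[
\varphi(S)+n\delta\ge e^{-\eps X}\varphi(\sigma S).
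\]
The right side is at least $e^{-\eps X}-(1-\varphi(\sigma S))$, and it is at least $e^{-2\eps tn}\bigl(\varphi(\sigma S)-\mathbf 1\{X>2tn\}\bigr)$.
Take expectations, and use $\E e^{-\eps X}=(1-t+te^{-\eps})^n$ and $\Pr[X>2tn]\le e^{-2t^2n}$.
\end{proof}

\section{Private language identification}\label{sec:id}

\begin{assumption}[Attained optimum]\label{asm:id}
The function $i\mapsto\err_\cD(L_i)$ has a minimum.
We write $i^\star$ for its first minimizer.
\end{assumption}

Put $\cgap=\min_{j<i^\star}\err_\cD(L_j)-\err_\cD(L_{i^\star})\in(0,1]$, with $\cgap=1$ if $i^\star=1$.

\begin{theorem}[Private identification]\label{thm:id}
For all $n$ and $f$, there is an $(\eps,\delta)$-DP identifier such that
\[
\iderr\le2fe^{-n/(8f^2)}+\cut{fe^{-\eps n/(4f)}}
\]
whenever Assumption~\ref{asm:id} holds and $f\ge\max\{i^\star,3/\cgap\}$.
\end{theorem}

\begin{proof}
Let $h(S)$ be the first $i\in[f]$ with $\err_S(L_i)\le\min_{j\le f}\err_S(L_j)+3/(2f)$.
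Apply Lemma~\ref{lem:select}(b) with $\rho=n/(2f)$, and output $L_{M(S)}$.

By Hoeffding's inequality, all $f$ empirical risks on $S$ are within $1/(4f)$ of the true risks, except with probability $2fe^{-n/(8f^2)}$.
Fix such an $S$, and let $S'\in B(S,\rho)$.
Each empirical risk on $S'$ is off by less than $3/(4f)$, so each difference of two is off by less than $3/(2f)$.
Thus $i^\star$ passes the test that defines $h(S')$.
Every $j<i^\star$ fails it, because $\err_{S'}(L_j)-\err_{S'}(L_{i^\star})>\cgap-3/(2f)\ge3/(2f)$.
So $h(B(S,\rho))=\{i^\star\}$, and $M(S)=i^\star$ except with probability $\cut{fe^{-\eps n/(4f)}}$.
Finally, $\iderr\le\Pr[M(S)\ne i^\star]$.
\end{proof}

\begin{corollary}[Identification rates]\label{cor:id}
Let Assumption~\ref{asm:id} hold, let $\log n\le r=r(n)=o(n)$, and take $f=\lfloor\sqrt{n/(16r)}\rfloor$.
Suppose that $\eps\ge2\sqrt{r/n}$, or that $\eps,\delta\in(0,1)$ and $\eps^2\sqrt{nr}\ge2\log(1.25/\delta)$.
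Then $\iderr\le3e^{-r}$ as soon as $f\ge\max\{i^\star,3/\cgap\}$, and so for all large $n$.
\end{corollary}

\begin{proof}
The claim is trivial for $r<1$, so assume $r\ge1$.
Then $3\le f\le n\le e^r$.
From $4f\le\sqrt{n/r}$ we get $n/(8f^2)\ge2r$ and $x:=\eps n/(4f)\ge\eps\sqrt{nr}$.
The first hypothesis gives $x\ge2r$, and the second gives $x^2/(4f\Lambda)\ge r\eps^2\sqrt{nr}/\Lambda\ge2r$.
Using~\eqref{eq:gauss} in the second case, we get $\iderr\le3fe^{-2r}\le3e^{-r}$.
\end{proof}

At fixed $\eps$, the first hypothesis holds for large $n$.
Replacing $r$ by $\max\{r,\log n\}$, we obtain every rate $e^{-o(n)}$, for every $\delta\ge0$.

\section{Private language generation}\label{sec:gen}

For generation, all languages are infinite.
Order the universe as $u_1,u_2,\dots$, and write $\cU_\ell=\{u_1,\dots,u_\ell\}$.
Call a language \emph{good} if it is a subset of $\supp(\cD)$, and \emph{bad} if it is not.

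\begin{assumption}[Admissible distributions]\label{asm:gen}
There is a good language in $\cC$, and there is $w\in\N$ such that $\cU_w\setminus\supp(\cD)$ meets every bad language.
We write $i^\star$ for the first good index, and $w$ for the least such number, the \emph{witness index}.
\end{assumption}

If $\cC$ is finite, one good language is enough to make $\cD$ admissible.
The \emph{mass floor} $m_\ell>0$ is the least $\cD$-mass of a string of $L_{i^\star}\cap\cU_\ell$, or $1$ if there is no such string.
Let $\cE_\ell$ be the event that all entries of $S$ lie in $\supp(\cD)$ and each string of $L_{i^\star}\cap\cU_\ell$ occurs at least $nm_\ell/2$ times.
The Chernoff bound and a union bound give $\Pr[\cE_\ell^c]\le\ell e^{-nm_\ell/8}$.

\paragraph{The algorithm.}
Our generators select an index $M(S)$ by Lemma~\ref{lem:select}, and return a uniformly random one of the first $2^n$ strings of $L_{M(S)}$.
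This step is post-processing, and it returns an entry of $S$ with probability at most $n2^{-n}$.
Hence, for every $\ell$,
\begin{equation}\label{eq:reduce}
\generr\le\ell e^{-nm_\ell/8}+\sup_{S\in\cE_\ell}\Pr\bigl[L_{M(S)}\text{ is bad}\bigr]+n2^{-n}.
\end{equation}

\paragraph{With a public witness bound.}
If we know a number $W\ge w$, we can test the languages on $\cU_W$ alone.

\begin{theorem}[Generation with a public bound]\label{thm:public}
For all $n$, $f$, and $W$, there is an $(\eps,\delta)$-DP generator such that
\[
\generr\le We^{-nm_W/8}+\cut{fe^{-\eps nm_W/4}}+n2^{-n}
\]
for every admissible $\cD$ with $i^\star\le f$ and $w\le W$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:select}(a) to the list $H(S)=\{i\in[f]:L_i\cap\cU_W\subseteq S\}$.
For $S\in\cE_W$, this list contains no bad index, and fewer than $\rho=nm_W/2$ changes cannot remove $i^\star$ from it.
Now use~\eqref{eq:reduce}.
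\end{proof}

\paragraph{Without a public witness bound.}
Here we prefer the language whose first missing string comes last, as \citet{hp26} do.
To make this rule stable, we treat a string with a low count as missing.

\begin{theorem}[Generation without a public bound]\label{thm:nopublic}
For all $n$, $f$, and $g\in(0,n]$, there is an $(\eps,\delta)$-DP generator such that
\[
\generr\le we^{-nm_w/8}+\cut{fe^{-\eps g/4}}+n2^{-n}
\]
for every admissible $\cD$ with $i^\star\le f$ and $g\le nm_w/2$.
\end{theorem}

\begin{proof}
Let $k_i(S)$ be the least $k$ such that $u_k\in L_i$ occurs fewer than $g/2$ times in $S$.
Let $h(S)$ be the first $i\in[f]$ that maximizes $k_i(S)$, and apply Lemma~\ref{lem:select}(b) with $\rho=g/2$.
Let $S\in\cE_w$ and $S'\in B(S,g/2)$.
In $S'$, each string of $L_{i^\star}\cap\cU_w$ occurs more than $g/2$ times, so $k_{i^\star}(S')>w$.
Each string outside $\supp(\cD)$ occurs fewer than $g/2$ times, so $k_i(S')\le w$ for every bad $i$.
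Thus $h(S')$ is good, and~\eqref{eq:reduce} applies.
\end{proof}

The corresponding exponent of \citet{lhjg26} is $\eps g/(2w(w+1))$, which is at most $\eps g/4$.

\begin{corollary}[Generation rates]\label{cor:gen}
Let $\eps$ and $\delta$ depend on $n$, with $\beps n\to\infty$.
Each of the following bounds is attained by an $(\eps,\delta)$-DP generator, at every admissible $\cD$ and for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item $\generr\le e^{-\Omega(\beps n)}$, if a bound $W\ge w$ or a bound $0<\underline m\le m_w$ is public.
\item $\generr\le e^{-r}$, for any given $0\le r=o(\beps n)$.
\item $\generr\le we^{-nm_w/8}+n2^{-n}=e^{-\Omega(n)}$, if $\log(1/\delta)=o(\beps n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Replacing $\eps$ by $\beps$ only strengthens the privacy, so assume $\eps\le1$.
Take any horizon $f\to\infty$ with $\log f=o(\eps n)$.
For (a), use Theorem~\ref{thm:public}, or Theorem~\ref{thm:nopublic} with $g=n\underline m/2$.
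For (b) and (c), use Theorem~\ref{thm:nopublic} with
\[
g=\frac4\eps\bigl(r+\log(2f)\bigr)
\qquad\text{and}\qquad
g=\frac4\eps\bigl(1+\log(f/\delta)\bigr),
\]
respectively.
Both values are $o(n)$, so eventually $g\le nm_w/2$.
In (b), the privacy term is at most $e^{-r}/2$, and the other terms are exponentially small.
In (c), the privacy term is $\langle\delta/e\rangle=0$.
\end{proof}

For (c), \citet{lhjg26} assume $\eps<1$ and $\eps^2n\ge\psi^3f\log(1.25/\delta)$ with $\psi\to\infty$, which implies our hypotheses.

\paragraph{The cost of not knowing the witness index.}
The lower bounds for generation share one construction.
Let $\cD$ have infinite support, let $K\subseteq\supp(\cD)$ be finite, and let $T\subseteq\cU$ be nonempty.
To \emph{move the tail of $\cD$ outside $K$ onto $T$} means to choose a map $\sigma$ that fixes each string of $K$ and sends $\supp(\cD)\setminus K$ onto $T$.
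The tail mass $t=1-\cD(K)$ is positive, and a large $K$ makes it as small as we like.
The distribution $\sigma\cD$ has support $K\cup T$.
If $S$ contains all of $K$, then so does $\sigma S$, and every correct output on $\sigma S$ lies in $T\setminus K$.
So for $S\sim\cD^n$ and every generator $\cA$,
\begin{equation}\label{eq:tail}
\Pr[\cA(\sigma S)\notin T\setminus K]\le\generr(\cA,\sigma\cD,n)+\sum_{u\in K}(1-\cD(u))^n .
\end{equation}

\begin{theorem}[The error and $\delta$ are not both exponentially small]\label{thm:nec}
Let $\cC$ be finite, and let $L,L'\in\cC$ have finite intersection.
Fix $\eps$, and let $\cA$ be an $(\eps,\delta_n)$-DP generator whose error tends to $0$ at every admissible distribution.
If $\supp(\cD)=L$, then for every $c>0$ and all large $n$,
\[
\generr(\cA,\cD,n)+n\delta_n\ge e^{-cn}.
\]
In particular, if $0\le\delta_n\le e^{-c_0n}$ for some $c_0>0$, then $\generr(\cA,\cD,n)\ge\frac12e^{-cn}$ for every $c>0$ and all large $n$.
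\end{theorem}

\begin{proof}
Choose a finite $K$ with $L\cap L'\subseteq K\subseteq L$ and tail mass $t\le c/(4\eps)$, and move the tail onto $L'$.
The language $L'$ is good for $\sigma\cD$, so $\sigma\cD$ is admissible, and~\eqref{eq:tail} gives $\Pr[\cA(\sigma S)\in L'\setminus K]\to1$.
The set $L'\setminus K$ misses $L$, so an output in it is an error under $\cD$.
By Lemma~\ref{lem:relabel}(b),
\[
\generr(\cA,\cD,n)+n\delta_n\ge(1-o(1))\,e^{-cn/2},
\]
which exceeds $e^{-cn}$ for large $n$.
For the last claim we may assume $c<c_0$, and then $n\delta_n=o(e^{-cn})$.
\end{proof}

Call a generator \emph{exponential} if its error is $e^{-\Omega(n)}$ at every admissible distribution.

\begin{corollary}[The threshold]\label{cor:threshold}
Let $\cC$ and $\eps$ be as in Theorem~\ref{thm:nec}.
An exponential $(\eps,\delta_n)$-DP generator exists if and only if $\log(1/\delta_n)=o(n)$.
Under pure DP there is none, although every rate $e^{-o(n)}$ is attained.
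\end{corollary}

\begin{proof}
The positive statements are Corollary~\ref{cor:gen}(b) and~(c).
For an exponential generator, Theorem~\ref{thm:nec} gives $n\delta_n\ge\frac12e^{-cn}$ for every small $c>0$ and all large $n$.
Hence $\delta_n>0$ eventually, and $\log(1/\delta_n)=o(n)$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

The last row of Table~\ref{tab:summary} is Lemma~\ref{lem:relabel}(a) with $t=1/4$.
Put $\beta=1-\frac14(1-e^{-\eps})$.
Then $\beta\ge3/4$, and $\log\beta\ge-(1-\beta)/\beta\ge-\beps/3$.
So $\beta^n\ge e^{-\beps n/3}$.

\begin{theorem}[Two-point lower bounds]\label{thm:lb}
Let $L\ne L'$ be languages of $\cC$ with a common string $s_0$.
In each part there are distributions $\cD_0,\cD_1$ such that the bound holds for all $n\ge1$, all $\eps\in(0,\infty]$, and all $\eps$-DP algorithms $\cA$.
\begin{enumerate}[label=(\alph*)]
\item If each of $L,L'$ has a string that lies in no other language of $\cC$, then $\cD_0,\cD_1$ satisfy Assumption~\ref{asm:id} and $\max_b\iderr(\cA,\cD_b,n)\ge\frac18\beta^n$.
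\item If $L\setminus L'$ and $L'\setminus L$ are infinite, then $\max_b\generr(\cA,\cD_b,n)\ge\frac13\beta^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, $K=\{s_0\}$, $\cD_0(s_0)=3/4$, and $\cD_1=\sigma\cD_0$.

(a) Let $s\in L$ and $s'\in L'$ be the two strings.
Put $\cD_0(s)=1/4$, and let $\sigma$ send $s$ to $s'$ and fix everything else.
The optimal risk is $0$ under both distributions, attained by $L$ and by $L'$.
An output other than $L$ has risk at least $1/4$ under $\cD_0$, and the output $L$ has risk $1/4$ under $\cD_1$.
By Lemma~\ref{lem:relabel}(a) with $F=\cC\setminus\{L\}$, the two errors add up to at least $\beta^n/4$.

(b) Give $\cD_0$ the support $\{s_0\}\cup(L\setminus L')$, and move its tail onto $F=L'\setminus L$.
An output in $F$ is an error under $\cD_0$.
By Lemma~\ref{lem:relabel}(a) and~\eqref{eq:tail}, the two errors add up to at least $\beta^n-4^{-n}\ge\frac23\beta^n$.
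\end{proof}

The case $\eps=\infty$ covers every algorithm, and so it gives the approximate-DP entry of the table.

\begin{example}[Matching bounds]
In part (b), let $\cC=\{L,L'\}$ and $L\cap L'=\{s_0\}$.
Then $\cD_0$ and $\cD_1$ have supports $L$ and $L'$, so both are admissible.
Theorem~\ref{thm:public} applies to both, with $f=2$ and with $W$ the larger witness index.
The best pure-DP rate on this pair is therefore $e^{-\Theta(\beps n)}$.
\end{example}

This completes the proof of Table~\ref{tab:summary}.

\section{Discussion}\label{sec:discussion}

Privacy entered only through Lemmas~\ref{lem:select} and~\ref{lem:relabel}.
The first turns tolerance of $\rho$ corruptions into a privacy term $e^{-\eps\rho/2}$ per candidate.
The second says that, under pure DP, an exponentially unlikely output stays exponentially unlikely when we move a light enough tail.
Moving the tail once for each language gives a characterization that the main proof does not need.

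\begin{proposition}[Which finite collections need a public bound]\label{prop:char}
Fix $\eps$.
A finite collection $\{L_1,\dots,L_k\}$ of infinite languages has an exponential $\eps$-DP generator if and only if $L_1\cap\dots\cap L_k$ is infinite.
\end{proposition}

\begin{proof}
Write $I_j=L_1\cap\dots\cap L_j$ and $I_0=\cU$.
Every admissible support includes $I_k$.
If $I_k$ is infinite, a random one of its first $2^n$ strings has error at most $n2^{-n}$ and uses no data; this direction is noted by \citet{lhjg26}.

Conversely, let $\cA$ be exponential and $\eps$-DP.
We construct admissible distributions $\cD_0,\dots,\cD_k$ such that $\Pr[\cA(S)\notin I_j]=e^{-\Omega(n)}$ for $S\sim\cD_j^n$.
Any admissible $\cD_0$ will do.
Suppose that $\Pr[\cA(S)\notin I_{j-1}]\le e^{-cn}$ for $S\sim\cD_{j-1}^n$ and large $n$.
Move a tail of $\cD_{j-1}$ of mass $t\le c/(4\eps)$ onto $L_j$, and let $\cD_j=\sigma\cD_{j-1}$, which is admissible.
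Lemma~\ref{lem:relabel}(b) with $F=\cU\setminus I_{j-1}$ gives $\Pr[\cA(\sigma S)\notin I_{j-1}]\le e^{-cn/2}+e^{-2t^2n}$.
By~\eqref{eq:tail}, $\Pr[\cA(\sigma S)\notin L_j]$ is also exponentially small.
Adding the two bounds completes the step.

Under $\cD_k$, the output lies in $I_k\subseteq\supp(\cD_k)$ with probability tending to $1$.
If $I_k$ were finite, the sample would contain all of it with probability tending to $1$.
The error would then tend to $1$, a contradiction.
\end{proof}

\paragraph{Limits.}
Like the original results, ours say nothing about running time, and the distances in Lemma~\ref{lem:select} may be harder to evaluate than an explicit score.
We do not narrow the gap between $e^{-o(n)}$ and $e^{-O(n)}$ for identification.
Proposition~\ref{prop:char} leaves infinite collections open, because there a moved tail need not give an admissible distribution.

\begin{thebibliography}{99}
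\small

\bibitem[Acharya et~al.(2021)]{asz21}
J.~Acharya, Z.~Sun, and H.~Zhang.
Differentially private Assouad, Fano, and Le~Cam.
In \emph{ALT}, 2021.

\bibitem[Asi and Duchi(2020)]{ad20}
H.~Asi and J.~C. Duchi.
Near instance-optimality in differential privacy.
arXiv:2005.10630, 2020.

\bibitem[Asi et~al.(2023)]{auz23}
H.~Asi, J.~Ullman, and L.~Zakynthinou.
From robustness to privacy and back.
In \emph{ICML}, 2023. arXiv:2302.01855.

\bibitem[Boucheron et~al.(2013)]{blm13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Dwork and Lei(2009)]{dl09}
C.~Dwork and J.~Lei.
Differential privacy and robust statistics.
In \emph{STOC}, 2009.

\bibitem[Dwork et~al.(2006)]{dmns06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[Georgiev and Hopkins(2022)]{gh22}
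K.~Georgiev and S.~B. Hopkins.
Privacy induces robustness: Information-computation gaps and sparse mean estimation.
In \emph{NeurIPS}, 2022.

\bibitem[Gold(1967)]{gold67}
E.~M. Gold.
Language identification in the limit.
\emph{Information and Control}, 10(5):447--474, 1967.

\bibitem[H{\o}gsgaard and Pabbaraju(2026)]{hp26}
M.~M. H{\o}gsgaard and C.~Pabbaraju.
Agnostic language identification and generation.
arXiv:2601.23258, 2026.

\bibitem[Hopkins et~al.(2023)]{hkmn23}
S.~B. Hopkins, G.~Kamath, M.~Majid, and S.~Narayanan.
Robustness implies privacy in statistical estimation.
In \emph{STOC}, 2023.

\bibitem[Johnson and Shmatikov(2013)]{js13}
A.~Johnson and V.~Shmatikov.
Privacy-preserving data exploration in genome-wide association studies.
In \emph{KDD}, 2013.

\bibitem[Kalavasis et~al.(2025)]{kmv25}
A.~Kalavasis, A.~Mehrotra, and G.~Velegkas.
On the limits of language generation: Trade-offs between hallucination and mode collapse.
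In \emph{STOC}, 2025.

\bibitem[Karwa and Vadhan(2018)]{kv18}
V.~Karwa and S.~Vadhan.
Finite sample differentially private confidence intervals.
In \emph{ITCS}, 2018. arXiv:1711.03908.

\bibitem[Kleinberg and Mullainathan(2024)]{km24}
J.~Kleinberg and S.~Mullainathan.
Language generation in the limit.
In \emph{NeurIPS}, 2024.

\bibitem[Li et~al.(2026)]{lhjg26}
X.~Li, A.~Han, J.~Jiang, and J.~Gao.
On the price of privacy for language identification and generation.
In \emph{NeurIPS}, 2026. Extended version of November 2026, arXiv:2604.07238.

\bibitem[McSherry and Talwar(2007)]{mt07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem[Mehrotra et~al.(2026)]{mvyz26}
A.~Mehrotra, G.~Velegkas, X.~Yu, and F.~Zhou.
Differentially private language generation and identification in the limit.
arXiv:2604.08504, 2026.

\bibitem[Thakurta and Smith(2013)]{ts13}
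A.~G. Thakurta and A.~Smith.
Differentially private feature selection via stability arguments, and the robustness of the Lasso.
In \emph{COLT}, 2013.

\bibitem[Wang and Ye(2026)]{wy26}
D.~Wang and P.~Ye.
Private uniform language generation.
arXiv:2611.00797, 2026.

\end{thebibliography}

\end{document}
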